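\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\Rd}{R_{\mathrm{diss}}}

\title{A Short Proof of Second-Order Consensus\\ on Lie Groups over Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the position consensus theorem of Krishna, Khorrami and Tzes for mechanical agents on a connected Lie group, which need not be compact. The communication graph is an undirected tree, and the error function is smooth, nonnegative, proper and inversion-symmetric, with a single, nondegenerate zero. The damping is positive-definite; the semi-definite condition in the original statement is shown to be insufficient. One change of variables separates the potential of the network. Stability and convergence then follow from the energy lost in one unit of time, with no induction on the tree, rank lemma or relative velocity calculation. The proof certifies twice the original energy threshold, and this threshold cannot be raised. A separate short argument shows that, below the threshold, the energy decays exponentially and the agents converge to a common point. The threshold is computed for the attitude consensus of rigid bodies.
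\end{abstract}

\section{Introduction}
In a consensus problem, agents that observe only their neighbors must reach a common state. For agents in a vector space, the usual feedback is linear and can be analyzed through the spectrum of the graph Laplacian. Mechanical agents often move on a Lie group instead. The feedback is then nonlinear, and it may have equilibria at which the agents disagree.

Much of the literature concerns particular groups, as in the energy shaping designs for rigid bodies in \cite{NL,SSL}. On trees, a common approach is to derive the dynamics of the relative configurations and to prove that a configuration-dependent incidence matrix has full column rank. This is done for attitude observers on $\mathrm{SO}(3)$ in \cite[Lemma~1]{BT}, where LaSalle's principle completes the argument, and for hybrid pose synchronization on $\mathrm{SE}(3)$ in \cite[Lemma~1]{Lin}. Seshan et al.\ \cite{SBM} treat groups with a bi-invariant metric and a special class of Morse functions. Krishna, Khorrami and Tzes \cite{KKT} remove these two restrictions. Their main result, \cite[Theorem~1]{KKT}, gives consensus on a tree using only the configurations of the neighbors and each agent's own velocity. Its proof combines Lyapunov--LaSalle theory on manifolds with an induction that removes the leaves of the tree layer by layer.

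Both the induction and the rank lemma serve to recover the force on each edge from the total forces on the agents. This step disappears if the variables are changed before the potential is differentiated. The same change of variables supplies the compactness needed for convergence, even when the group is not compact. For an undirected tree, under assumptions (A1) and (A2) below, this paper contributes:
\begin{enumerate}
\item A three-step proof of \cite[Theorem~1]{KKT}, valid up to twice the energy allowed there.
\item Exponential decay of the energy, and convergence to a common point, in the same region.
\item Explicit solutions showing that the threshold cannot be raised, and that neither the definiteness of the damping nor the tree hypothesis can be dropped.
\end{enumerate}

The ingredients have precedents. The energy function is that of \cite{KKT}. Sarlette and Sepulchre \cite[Sec.~4.2]{SS} observe, on the circle, that the edges of a tree can be varied independently. Edge coordinates are used to separate the potential for discrete-time oscillators in \cite[Prop.~5.1]{BDO}, and to exclude undesired equilibria of first-order planar formations in \cite{BV}. Our last step is an elementary form of the compactness argument behind LaSalle's principle \cite{LaS}, phrased as a decrease over a fixed time as in \cite{AP}. What is offered here is their combination into a short, complete proof for second-order agents on a general group. Theorems 2 and 3 of \cite{KKT} concern other controllers, which need the velocities and accelerations of the neighbors, and are not considered.

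Section~\ref{sec:main} sets up the problem and states the results. Section~\ref{sec:att} specializes them to rigid bodies, and Section~\ref{sec:ex} tests the hypotheses. The two theorems are proved in the Appendices.

\subsection{Notations}
We keep the conventions of \cite{KKT,BL}. Throughout, $G$ is a connected Lie group with identity $e$, Lie algebra $\mathfrak g$ and left translations $\mathscr L_g$. The inertia $\mathbb I$ is an inner product on $\mathfrak g$, with associated maps $\mathbb I^\flat:\mathfrak g\to\mathfrak g^*$ and $\mathbb I^\sharp=(\mathbb I^\flat)^{-1}$. It defines a left-invariant Riemannian metric, which is complete, and whose distance is written $\operatorname{dist}$. The differential with respect to $g_i$ is $\dd_i$.

\section{Consensus Algorithms on Lie Groups}\label{sec:main}
Let $n\ge2$ agents communicate over an undirected graph $\mathcal G$ with adjacency matrix $[a_{ij}]$, where $a_{ij}=a_{ji}\in\{0,1\}$. Agent $i$ has configuration $\gamma_i\in G$ and body velocity $v_i\in\mathfrak g$, and obeys
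\begin{equation}\label{eq:dyn}
\gamma_i'=\mathrm T_e\mathscr L_{\gamma_i}(v_i),\qquad
\mathbb I^\flat(v_i')=\operatorname{ad}^*_{v_i}\mathbb I^\flat(v_i)+u_i .
\end{equation}
A state of the network is written $\xi=(g,v)\in G^n\times\mathfrak g^n$.

\subsection*{Consensus objective}
Fix gains $K_p,\alpha_1,\dots,\alpha_n>0$, and equip $\mathfrak g^n$ with the inner product $\ip{v}{w}=\sum_i\alpha_i\mathbb I(v_i,w_i)$ and its norm $\|\cdot\|$. The objective is to drive
\[
\rho(\xi)=\max_{i,j}\operatorname{dist}(g_i,g_j)+\|v\|
\]
to zero. The zero set of $\rho$ is the consensus set
\[
\mathcal E^*=\{\xi : g_1=\dots=g_n,\ v=0\}.
\]
It is \emph{stable} if for each $\varepsilon>0$ there is $\delta>0$ such that $\rho(\xi(0))<\delta$ implies $\rho(\xi(t))<\varepsilon$ for all $t\ge0$. It is \emph{locally asymptotically stable} if, in addition, $\rho(\xi(t))\to0$ whenever $\rho(\xi(0))$ is small enough.

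The control input of \cite{KKT} is
\begin{equation}\label{eq:u}
\begin{split}
u_i={}&-\operatorname{ad}^*_{v_i}\mathbb I^\flat(v_i)-\frac1{\alpha_i}\Rd^\flat(v_i)\\
&-\frac{K_p}{\alpha_i}\sum_{j=1}^n a_{ij}(\mathrm T_e\mathscr L_{\gamma_i})^*\,\dd_i\big[\Psi(\gamma_j^{-1}\gamma_i)\big].
\end{split}
\end{equation}
The error function $\Psi$ and the damping $\Rd$ satisfy:
\begin{itemize}
\item[(A1)] $\Psi:G\to[0,\infty)$ is smooth and proper, and $\Psi(h^{-1})=\Psi(h)$. It vanishes exactly at $e$, where its Hessian is positive-definite.
\item[(A2)] $\Rd$ is a positive-definite symmetric bilinear form on $\mathfrak g$.
\end{itemize}
These differ from the wording of \cite{KKT} in two places. There, $\Rd$ is only called semi-definite, but the conclusion fails for every singular $\Rd$ (Section~\ref{sec:ex}). Also, further zeros of $\Psi$ are not explicitly excluded there; they are covered by Remark~\ref{rem:comp}.

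The constant denoted by $\tau_L$ in \cite{KKT} is
\[
\tau=\inf\{\Psi(h): h\ne e,\ \dd\Psi(h)=0\},\qquad\inf\emptyset=\infty .
\]
By nondegeneracy, the critical points other than $e$ form a closed set. If this set is nonempty, the proper function $\Psi$ attains its infimum on it. Hence $\tau>0$.

Define the potential and the energy of the network by
\[
U(g)=\frac{K_p}2\sum_{i,j}a_{ij}\Psi(g_j^{-1}g_i),\qquad V=U+\tfrac12\|v\|^2 .
\]
By symmetry, each edge contributes two equal terms to $U$, so that $\dd_iU=K_p\sum_ja_{ij}\dd_i[\Psi(g_j^{-1}g_i)]$. The closed loop is therefore
\begin{equation}\label{eq:cl}
\gamma_i'=\mathrm T_e\mathscr L_{\gamma_i}(v_i),\qquad v'=-F(\gamma)-Dv,
\end{equation}
where
\[
F_i=\alpha_i^{-1}\mathbb I^\sharp(\mathrm T_e\mathscr L_{g_i})^*\dd_iU,\qquad
(Dv)_i=\alpha_i^{-1}\mathbb I^\sharp\Rd^\flat(v_i).
\]
Thus $F$ is the gradient of $U$ in the body frames, that is, $\frac{\dd}{\dd t}U(\gamma)=\ip{F(\gamma)}{v}$. By (A2), there is $r>0$ with $\ip{Dv}{v}\ge r\|v\|^2$ for all $v$. The functions $U,V,F$, and hence the system \eqref{eq:cl}, are invariant under the \emph{common translations} $(g_1,\dots,g_n)\mapsto(cg_1,\dots,cg_n)$, $c\in G$.

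\begin{theorem}\label{th:main}
Let $\mathcal G$ be an undirected tree, and assume (A1) and (A2). Then $\mathcal E^*$ is locally asymptotically stable for \eqref{eq:cl}. Every solution with
\[
V(\xi(0))<K_p\tau
\]
exists for all $t\ge0$ and satisfies $\rho(\xi(t))\to0$. In particular, this holds on the set $\mathcal S^1=\{V\le K_p\tau/2\}$ of \cite[Theorem~1]{KKT}.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The next result is an addition to \cite{KKT} and is not used in proving Theorem~\ref{th:main}. In the bi-invariant setting, local exponential stability is treated in \cite{SBM}.

\begin{theorem}\label{th:exp}
Under the hypotheses of Theorem~\ref{th:main}, let $0<b<K_p\tau$. There are $M,\lambda>0$ such that every solution with $V(\xi(0))\le b$ satisfies $V(\xi(t))\le M\exp(-\lambda t)$ for $t\ge0$. Along each such solution, all $\gamma_i(t)$ converge to the same point of $G$.
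\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}\label{rem:gyro}
Theorem~\ref{th:main} remains true if the first term of \eqref{eq:u} is omitted or multiplied by any constant. This adds to $v'$ a term that depends only on $v$ and vanishes at $v=0$. The term is orthogonal to $v$ because $[v_i,v_i]=0$, so Appendix A applies unchanged.
\end{remark}

\begin{remark}\label{rem:comp}
One may allow $\Psi$ to have further zeros, and define $\tau$ through the connected component $C_L$ of $e$ in $\{\Psi\le L\}$. Then $\tau$ is the supremum of those $L$ for which $e$ is the only critical point in $C_L$, and it is positive by nondegeneracy. For $0<b<K_p\tau$, consider the states with $V\le b$ whose edge errors $g_j^{-1}g_i$ all lie in $C_{b/K_p}$. They form a neighborhood of $\mathcal E^*$, which is forward invariant because $V$ does not increase and the edge errors move continuously. The set $C_{b/K_p}$ is compact and contains no critical point, hence no zero, other than $e$. Both proofs therefore apply verbatim to these states.
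\end{remark}

\section{Attitude Consensus of Multiple Bodies}\label{sec:att}
Let $G=\mathrm{SO}(3)$, and write $\hat xy=x\times y$, with $\vee$ the inverse of the hat map. The dynamics \eqref{eq:dyn} become
\[
\dot R_i=R_i\hat\omega_i,\qquad J\dot\omega_i+\hat\omega_iJ\omega_i=u_i .
\]
As in \cite{KKT}, take $\Psi(R)=\frac12\operatorname{tr}(P(\mathbf I_3-R))$ with $P=\operatorname{diag}(p_1,p_2,p_3)$, ordered so that $0<p_1\le p_2\le p_3$. This function satisfies (A1), with Hessian $\frac12(\operatorname{tr}(P)\mathbf I_3-P)$ at the identity. Its differential in the body frame is $\operatorname{skew}(PR)^\vee$, where $\operatorname{skew}(A)=(A-A^\top)/2$. For $\Rd=K_D\mathbf I_3$ with $K_D>0$, the input \eqref{eq:u} reads
\[
u_i=\hat\omega_iJ\omega_i-\frac{K_D}{\alpha_i}\omega_i-\frac{K_p}{\alpha_i}\sum_ja_{ij}\operatorname{skew}(PR_j^\top R_i)^\vee .
\]
The first term has the opposite sign in \cite[Eq.~(26)]{KKT}. By Remark~\ref{rem:gyro}, Theorem~\ref{th:main} covers both signs.

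To find $\tau$, note that $R$ is critical exactly when $S=PR$ is symmetric. In that case $S^2=SS^\top=P^2$. So $S$ commutes with $P^2$, hence with $P$, and $R=P^{-1}S$ is symmetric. A symmetric rotation other than $\mathbf I_3$ is a half-turn $2xx^\top-\mathbf I_3$ with $|x|=1$, for which
\[
\Psi(R)=\operatorname{tr}P-x^\top Px\ge p_1+p_2 .
\]
Equality holds at the critical point $\operatorname{diag}(-1,-1,1)$, so $\tau=p_1+p_2$. On any undirected tree, the bodies therefore come to rest at a common attitude whenever their initial energy is below $K_p(p_1+p_2)$.

\section{Limiting Examples}\label{sec:ex}
Three explicit solutions of \eqref{eq:cl} mark the limits of Theorem~\ref{th:main}.

\subsection{The energy threshold}
Let $\tau<\infty$, and choose a critical point $c\neq e$ with $\Psi(c)=\tau$. Place one leaf of the tree at $c$ and all other agents at $e$, with $v=0$. Every edge term of $U$ is then critical. This is an equilibrium outside $\mathcal E^*$ with $V=K_p\tau$, so even the strict inequality in the theorem is needed.

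\subsection{Singular damping}
Let $\Rd$ be symmetric and semi-definite, with $\Rd^\flat(\eta)=0$ for some $\eta\ne0$. Since $F$ vanishes when all configurations agree, $\gamma_i(t)=\exp(t\eta)$, $v_i=\eta$ is a solution. Scaling $\eta$ makes its energy arbitrarily small, yet its velocity never decays. Thus (A2) is necessary.

\subsection{Graphs with a cycle}
On the circle, take $\Psi(\theta)=1-\cos\theta$, so that $\tau=2$, and let $\mathcal G$ be the cycle on $n$ agents. The familiar twisted state $\theta_k=2\pi k/n$, $v=0$, is an equilibrium with $V\le2\pi^2K_p/n$. It lies in $\mathcal S^1$ when $n\ge20$. The stated region of attraction therefore does not extend to all connected graphs.

\section*{Conclusions}
On a tree, the root configuration and the edge errors are free coordinates, and the potential of the network is a sum of functions of one coordinate each. Under (A1) and (A2), this fact and the energy balance prove the position consensus theorem of \cite{KKT} on any connected Lie group, with the best possible energy threshold. For graphs with cycles the edge errors are no longer free, and the threshold must depend on the graph.

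\section*{Appendices}
\subsection*{A. Proof of Theorem~\ref{th:main}}
\begin{IEEEproof}
\emph{Step 1: coordinates.} Root the tree at agent $1$. For $i\ge2$, let $p(i)$ be the parent of $i$ and put $h_i=g_{p(i)}^{-1}g_i$. The map $g\mapsto(g_1,h_2,\dots,h_n)$ is a diffeomorphism of $G^n$, since $g_i$ is recovered as $g_1$ times the product of the $h$'s along the path from the root to $i$. In these coordinates
\begin{equation}\label{eq:sep}
U=K_p\sum_{i=2}^n\Psi(h_i).
\end{equation}
Three facts can be read from \eqref{eq:sep} and (A1).
\begin{itemize}
\item[(a)] If $\dd U=0$ and $U<K_p\tau$, then $U=0$. Indeed, each $h_i$ is a critical point of $\Psi$ with $\Psi(h_i)<\tau$, so $h_i=e$.
\item[(b)] The set $\{V\le b,\ g_1=e\}$ is compact for every finite $b$, because $\Psi$ is proper.
\item[(c)] Along any sequence of states, $V\to0$ if and only if $\rho\to0$. Both say that $v\to0$ and $h_i\to e$ for all $i$.
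\end{itemize}

\emph{Step 2: stability.} Along \eqref{eq:cl},
\begin{equation}\label{eq:en}
V'=\ip{F}{v}+\ip{v'}{v}=-\ip{Dv}{v}\le-r\|v\|^2 .
\end{equation}
Thus $V$ does not increase, and (c) gives stability. Moreover $v$ stays bounded, so by completeness of the metric the flow $\Phi_t$ is defined for all $t\ge0$.

\emph{Step 3: convergence.} The energy lost in unit time,
\[
\Delta(\xi)=V(\xi)-V(\Phi_1(\xi))\ge0,
\]
is continuous and invariant under common translations. It is positive wherever $0<V<K_p\tau$. Indeed, if $\Delta(\xi)=0$, then \eqref{eq:en} gives $v\equiv0$ on $[0,1]$. Then \eqref{eq:cl} gives $F=0$, and (a) gives $V(\xi)=0$.

Now let $b=V(\xi(0))<K_p\tau$, and suppose that $V(\xi(t))\ge\varepsilon>0$ for all $t\geq0$. Any state can be translated so that $g_1=e$. Hence, by (b), $\Delta$ has a lower bound $m>0$ on $\{\varepsilon\le V\le b\}$. It follows that $V(\xi(k))\le b-km$ for every $k\in\mathbb N$, which is impossible. So $V(\xi(t))$ decreases to $0$, and $\rho(\xi(t))\to0$ by (c). Finally, (c) also shows that $V<K_p\tau$ whenever $\rho$ is small enough.
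\end{IEEEproof}

\subsection*{B. Proof of Theorem~\ref{th:exp}}
We add to $V$ the kinetic energy of the differentiated equation, a standard device for damped wave equations. For related modifications of the energy of damped gradient systems, see \cite{BBJ}.

\begin{IEEEproof}
There is $C>0$ such that, along solutions in $\{V\le b\}$,
\begin{equation}\label{eq:two}
\Big\|\frac{\dd}{\dd t}F(\gamma)\Big\|\le C\|v\|,\qquad U\le C\|F\|^2 .
\end{equation}
By invariance, it suffices to check these bounds on the compact set in (b). The first holds because $F$ is smooth. For the second, observe that $\Psi/|\dd\Psi|^2$ is bounded on $\{0<\Psi\le b/K_p\}$: near $e$ because the Hessian is positive-definite, and elsewhere by compactness, since $b/K_p<\tau$. By \eqref{eq:sep}, $U$ is then at most a constant times $|\dd U|^2$, measured in the product metric of the coordinates $(g_1,h_2,\dots,h_n)$. Now $\|F\|$ is the norm of $\dd U$ in another Riemannian metric, and any two metrics are comparable on a compact set. This proves \eqref{eq:two}.

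The acceleration $w=v'$ satisfies $w'=-Dw-\frac{\dd}{\dd t}F(\gamma)$. Put $\kappa=r^2/C^2$ and $W=V+\frac\kappa2\|w\|^2$. By \eqref{eq:en} and \eqref{eq:two},
\begin{align*}
W'&\le-r\|v\|^2-\kappa r\|w\|^2+\kappa C\|v\|\,\|w\|\\
&\le-\tfrac r2\big(\|v\|^2+\kappa\|w\|^2\big).
\end{align*}
Since $U\le C\|w+Dv\|^2$, there is $C_1>0$ with $W\le C_1(\|v\|^2+\kappa\|w\|^2)$. Hence $W'\le-\lambda W$ for $\lambda=r/(2C_1)$. By (b) and invariance, $W$ is bounded on $\{V\le b\}$ by some $M$, and so $V\le W\le M\exp(-\lambda t)$.

In particular $\|v\|$ is integrable on $[0,\infty)$. Each curve $\gamma_i$ thus has finite length and converges by completeness. The limits coincide by (c).
\end{IEEEproof}

\end{document}
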